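# Policy Complexity Saturates at log(1/α): Sharp Worst-Case Simulation Error for Posterior CVaR Policy Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk-averse Bayesian policy learning replaces a posterior reward by its value on $S$ frozen draws. For the mean–CVaR reward of CUBO, with tail level $\alpha$ and tail weight $\lambda$, the existing error bound over a policy class of dimension $v$ has order $(1-\lambda+\lambda/\alpha)\sqrt{v/S}$. We determine the exact order. With scores bounded by one, iid draws and $n\ge\log^2(eS)$ observations, the expected uniform error is of order
$$\frac1{\sqrt S}+\lambda\min\left\{1,\sqrt{\frac{\min\{v,\log(e/\alpha)\}}{\alpha S}}\right\}$$
in the worst case over sample sizes, classes and nuisance laws. The worst-case reward gap of any procedure that selects a member of the class from the draws is at least of this order. Under the same assumptions, we find the exact rate over arbitrary classes for every concave distortion $\psi$. It is of order $S^{-1/2}$ if and only if $\int_0^1\psi'(u)^2\log(e/u)\,du<\infty$. The main tool is a dimension-free contraction inequality that is localized to the tail and loses no logarithm of $S$.

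## 1 Introduction

Causal policy learning chooses a treatment rule by maximizing estimated welfare (Kitagawa & Tetenov, 2018). Its Bayesian versions assign a posterior distribution to the welfare of each rule (Ye, 2026). CUBO (Anonymous, 2026) builds this distribution from Bayesian-bootstrap weights and a nuisance posterior, and rewards a mixture of its mean and its lower-tail conditional value-at-risk (CVaR). One bank of $S$ draws is used throughout training, so the policy can overfit the bank. Theorem 2 of that paper bounds this effect. For fixed $\lambda>0$, it guarantees accuracy $\epsilon$ with order $v/(\alpha\epsilon)^2$ draws, whereas the paper's experiments train neural policies on 100 draws. We ask how much of this requirement is real.

Existing tools suggest two improvements. Variance-sensitive arguments replace $1/\alpha$ by $1/\sqrt\alpha$, but retain the complexity of the class (Mansouri, 2026; Burgh & Melo, 2026). Contraction arguments remove the dimension for linear classes, but retain $1/\alpha$ (Ledoux & Talagrand, 1991; Boedihardjo, 2024).

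Obtaining both improvements faces three obstacles. First, the factor $1/\alpha$ is unavoidable for the thresholded loss that CUBO analyzes, so the reward must be studied directly. Second, the tail draws change with the policy. Ordinary contraction cannot exploit their small number, and covering arguments applied scale by scale lose powers of $\log S$. Third, lower bounds for general losses do not transfer, because welfare is linear in the policy.

We overcome these obstacles by writing posterior welfare as a Euclidean inner product and proving a contraction inequality for its tail. For bounded scores, iid draws and $n\ge\log^2(eS)$, our contributions are as follows.

- We determine the worst-case simulation error of the mean–CVaR reward jointly in $S,v,\alpha$ and $\lambda$. Policy dimension stops mattering at $v\approx\log(e/\alpha)$. The lower bound covers every procedure that selects from the class using the draws.
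- We determine the corresponding rate over arbitrary classes for every concave distortion, including those with unbounded derivative.
- We prove a tail contraction inequality. In its simplest form, hinges of norm-bounded linear functions that are active on at most $k$ of $N$ points have Rademacher width $O(\sqrt{k\log(eN/k)})$.

Section 2 sets up the problem, Section 3 explains the method, and Section 4 states the results. Section 5 discusses their scope. Related work, further results and proofs are in the appendices.

## 2 Posterior simulation framework

We write $\lesssim$ and $\asymp$ for comparisons up to universal constants. The Euclidean norm is $\|\cdot\|$, and $\mathbb B$ is its unit ball.

### 2.1 Welfare draws

Throughout, we condition on the $n$ observations. A policy is identified with its treatment probabilities $\pi\in[0,1]^n$. A nuisance draw determines a vector $g$ of treat-all scores, whose law we denote by $q$. Given Bayesian-bootstrap weights $B$ (Rubin, 1981), welfare is
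$$W(\pi)=\sum_{i=1}^nB_ig_i\pi_i .$$

**Assumption 1 (Simulation).**

1. *(Bounded scores) The law $q$ is supported on $[-M,M]^n$.*
2. *(Independent draws) The bank consists of $S\ge1$ iid copies of $(B,g)$, where $B$ is uniform on the simplex and independent of $g\sim q$.*
3. *(Bank size) $n\ge\log^2(eS)$.*

The first two conditions are also assumed in CUBO's Theorem 2. For $S=100$, the third holds once $n\ge32$.

A class $\Pi\subset[0,1]^n$ has *dimension at most* $v\in[1,\infty]$ if its covering numbers in the norm $\|\cdot\|/\sqrt n$ satisfy $\log N(\epsilon,\Pi)\le v\log(e/\epsilon)$ for $0<\epsilon\le1$. CUBO's entropy assumption, with parameters $(v,A_\Pi)$, gives dimension at most $v\log A_\Pi$. The value $v=\infty$ imposes no restriction.

### 2.2 Rewards and simulation error

A *distortion* is a continuous, concave, nondecreasing map $\psi:[0,1]\to[0,1]$ with $\psi(0)=0$ and $\psi(1)=1$. Its spectral reward (Acerbi, 2002) is
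$$R(\pi)=M-\int_{-M}^M\psi\big(\mathbb P\{W(\pi)<t\}\big)\,dt=\int_0^1F_{W(\pi)}^{-1}(u)\,\psi'(u)\,du. \tag{1}$$
Let $\widehat R$ be the same functional of the empirical law of the bank. For $\alpha\in(0,1]$ and $\lambda\in[0,1]$, the choice
$$\psi_{\alpha,\lambda}(u)=(1-\lambda)u+\lambda\min\{1,u/\alpha\}$$
gives the CUBO reward. In that case $\widehat R$ is CUBO's estimator after optimizing its threshold (Rockafellar & Uryasev, 2000).

We study the worst-case uniform error and the minimax reward gap:
$$\mathcal U_S(\psi,v)=\sup_{n,\Pi,q}\ \mathbb E\sup_{\pi\in\Pi}|\widehat R(\pi)-R(\pi)|,$$
$$\mathcal M_S(\psi,v)=\sup_{n,\Pi}\ \inf_{\widehat\pi}\ \sup_q\ \mathbb E\Big[\sup_{\pi\in\Pi}R(\pi)-R(\widehat\pi)\Big].$$
Here $n$ and $q$ satisfy Assumption 1, and $\Pi$ has dimension at most $v$. The procedure $\widehat\pi$ takes values in $\Pi$, may be randomized, and accesses $q$ only through the bank. Maximizing $\widehat R$ shows that $\mathcal M_S\le2\,\mathcal U_S$.

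## 3 Method

### 3.1 Welfare as an inner product

We have $W(\pi)=\langle\pi/\sqrt n,\ (\sqrt nB_ig_i)_i\rangle$. The first vector lies in $\mathbb B$. The second has norm $O(M)$ with high probability, because the weights are spread over all units. This leads to the risk
$$\rho(w)=-1+\int_{-1}^1\psi\big(\mathbb P\{\langle w,x\rangle>t\}\big)\,dt,\qquad w\in\mathbb B, \tag{2}$$
of a random vector $x\in\mathbb B$, and to its empirical version $\widehat\rho$ from $S$ iid copies. If $W(\pi)=-c\langle w,x\rangle$ with $c>0$, then $R(\pi)=-c\rho(w)$.

The reduction also runs backwards. Grothendieck's inequality realizes every finite instance of (2), up to a constant factor, as a limit of policy problems. We use this direction for the lower bounds.

### 3.2 Locating and measuring the tail

We approximate each direction $w$ twice at every level of a chain. The first approximation controls most draws in the supremum norm and identifies those that are clearly in the tail. The second controls Euclidean error on the identified draws only.

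Each stage then costs a product of two factors. One is square-summable over levels because $\|w\|\le1$. The other is square-summable because each draw has bounded norm and few draws lie in the tail. Cauchy–Schwarz sums the levels without paying for their number.

## 4 Theory

**Theorem 1 (Sharp error of the mean–CVaR reward).** *Under Assumption 1, for all $S\ge1$, $v\in[1,\infty]$, $\alpha\in(0,1]$ and $\lambda\in[0,1]$,*
$$\mathcal U_S(\psi_{\alpha,\lambda},v)\asymp\mathcal M_S(\psi_{\alpha,\lambda},v)\asymp M\left[\frac1{\sqrt S}+\lambda\min\left\{1,\sqrt{\frac{v\wedge\log(e/\alpha)}{\alpha S}}\right\}\right]. \tag{3}$$
*The lower bound holds for finite classes of at most $2^v$ deterministic policies.*

For fixed $\lambda>0$ and small $\epsilon$, worst-case accuracy $M\epsilon$ therefore requires exactly order $(v\wedge\log(e/\alpha))/(\alpha\epsilon^2)$ draws. The class of all policies is no harder than a worst-case class of about $1/\alpha$ policies.

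The result also sharpens the simulation term in CUBO's welfare guarantee. A policy with empirical reward gap at most $\xi$ has expected posterior reward gap at most $2\,\mathcal U_S+\xi$. The posterior gap is the optimization term in Corollary 1 of that paper.

For a general distortion, let $J_S=\max\{j\ge0:(j+1)2^j\le S\}$ and define
$$\Lambda_S(\psi)=\Bigg(\frac1S\sum_{j=0}^{J_S}(j+1)\,2^j\,\psi(2^{-j})^2\Bigg)^{1/2}.$$

**Theorem 2 (Sharp error of every spectral reward).** *Under Assumption 1, for every distortion $\psi$ and every $S\ge1$,*
$$\mathcal U_S(\psi,\infty)\asymp\mathcal M_S(\psi,\infty)\asymp M\Lambda_S(\psi).$$
*Moreover,*
$$\lim_{S\to\infty}S\Lambda_S(\psi)^2\asymp\int_0^1\psi'(u)^2\log(e/u)\,du. \tag{4}$$
*Hence the worst-case error is $O(S^{-1/2})$ if and only if this integral is finite.*

The constants do not depend on $\psi$. For example, $\psi(u)=u^a$ has rate $S^{-1/2}$ for $1/2<a<1$, although its derivative is unbounded. At $a=1/2$ the rate is $\log(eS)/\sqrt S$.

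Both upper bounds rest on the next inequality. Fix $x_1,\dots,x_N\in\mathbb B\subset\mathbb R^d$ and an integer $J\ge0$. Let $\Theta$ consist of the triples $(w,f,t)$ in which $w\in\mathbb B$, the function $f:[-1,1]\to\mathbb R$ is 1-Lipschitz with $f(-1)=0$, and the thresholds $-1\le t_0\le\dots\le t_{J+1}\le1$ satisfy
$$|I_j|\le2^{1-j}N,\qquad I_j:=\{i:\langle w,x_i\rangle>t_j\},\qquad 0\le j\le J.$$
The $j$th layer of $f$ is $f_j(z)=f\big((z\vee t_j)\wedge t_{j+1}\big)-f(t_j)$, defined for all real $z$.

**Theorem 3 (Tail contraction).** *Let $\omega_0,\dots,\omega_J\ge0$ and $A^2=\sum_{j=0}^J(j+1)2^{-j}\omega_j^2$. For independent Rademacher signs $\varepsilon_i$,*
$$\mathbb E\sup_{\Theta}\ \sum_{i=1}^N\varepsilon_i\sum_{j=0}^J\omega_jf_j(\langle w,x_i\rangle)\lesssim A\sqrt N. \tag{5}$$

To see a special case, let $1\le k\le N$ and put all the weight on layer $J=\lfloor\log_2(N/k)\rfloor$. Then
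$$\mathbb E\sup\ \sum_{i=1}^N\varepsilon_i(\langle w,x_i\rangle-t)_+\lesssim\sqrt{k\log(eN/k)},$$
where the supremum is over $w\in\mathbb B$ and $|t|\le1$ with at most $k$ nonzero hinges. Ordinary contraction gives only $\sqrt N$.

## 5 Discussion

CUBO's simulation guarantee can be improved to (3), and no further under Assumption 1. Several restrictions matter for interpreting this. Our bounds are in expectation. The lower bounds concern posterior reward, and do not bound population welfare regret from below. They use large $n$ and specially chosen nuisance laws, so a particular posterior may be easier. The bounds on $\mathcal M_S$ use nonconvex classes and are not claimed for convex ones. Finally, the condition $n\ge\log^2(eS)$ is used only to control the norm of the bootstrap weights, and we have not shown that it is necessary.

## A Related work

**Learning with tail risk.** Lee et al. (2020) and Leqi et al. (2022) give uniform bounds that depend on a Lipschitz constant of the risk, which is $1/\alpha$ for CVaR. For general bounded losses and a finite class $\mathcal F$, Mansouri (2026) obtains the minimax rate $\min\{1,\sqrt{\log(2|\mathcal F|)/(\alpha S)}\}$. Burgh & Melo (2026) obtain the analogous VC rate, up to logarithms, for a planner who is risk-averse across individuals. Complexity does not saturate in those models. Theorem 1 shows that it does for posterior welfare.

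Levy et al. (2020) minimize CVaR for convex problems with $\widetilde O(1/(\alpha\epsilon^2))$ gradient evaluations and prove a lower bound of order $1/(\alpha\epsilon^2)$. Their upper bound concerns a gradient method with fresh samples. Ours holds uniformly on a frozen bank, so it covers nonconvex classes and any optimizer.

**Dimension-free uniform convergence.** Boedihardjo (2024) proves that the empirical max-sliced 1-Wasserstein distance on a Hilbert ball is $O(S^{-1/2})$. For (2), this gives $O(\|\psi'\|_\infty/\sqrt S)$. Proposition 2 replaces the supremum norm by the optimal weighted $L^2$ norm. Treating the direction and the Lipschitz test function jointly follows his approach. Related localization appears in the optimistic rates of Srebro et al. (2010), which contain logarithms of the sample size, and in the tight margin bounds of Larsen & Schalburg (2025).

**Chaining on convex bodies.** Lemma 1 is a version of Talagrand's ellipsoid theorem (Talagrand, 2021, Section 4.1; see also van Handel, 2018) in which the norm varies with the level and with side information. Its covering step is the standard Gaussian proof of the dual Sudakov inequality (Ledoux & Talagrand, 1991, Section 3.3).

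## B Additional theoretical results

CUBO's Theorem 2 is stated for the loss
$$\mathcal L(\pi,t)=\mathbb E\Big[-(1-\lambda)W(\pi)-\lambda t+\frac\lambda\alpha\big(t-W(\pi)\big)_+\Big]$$
and its bank average $\widehat{\mathcal L}$. Standard tools settle that formulation, and show why it cannot yield (3).

**Proposition 1 (Error of the thresholded loss).** *Under parts 1 and 2 of Assumption 1,*
$$\mathbb E\sup_{\pi\in[0,1]^n,\,|t|\le M}|\widehat{\mathcal L}-\mathcal L|\lesssim\frac{M(1-\lambda+\lambda/\alpha)}{\sqrt S}.$$
*For a suitable $q$, a single policy attains this order.*

*Proof.* Since $n\mathbb E\|B\|^2=2n/(n+1)\le2$, the vector $(\sqrt nB_ig_i)_i$ has second moment at most $2M^2$. By Cauchy–Schwarz, the classes $W(\pi)$ and $t-W(\pi)$ have Rademacher averages $O(M/\sqrt S)$. Symmetrization and contraction give the upper bound.

For the lower bound, take $\pi=\mathbf 1$, $t=M$ and $g=\pm M\mathbf 1$ with equal probabilities. The error is $M(1-\lambda+\lambda/\alpha)$ times the absolute mean of $S$ signs. □

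**Proposition 2 (Euclidean upper bounds).** *Let $x$ have any law on $\mathbb B\subset\mathbb R^d$.*

*(a) For every distortion, $\mathbb E\sup_{\mathbb B}|\widehat\rho-\rho|\lesssim\Lambda_S(\psi)$.*

*(b) Let $\psi(u)=\min\{1,u/\alpha\}$ and $v\in[1,\infty]$. If $T\subset\mathbb B$ has Euclidean $\epsilon$-entropy at most $v\log(e/\epsilon)$ for $0<\epsilon\le1$, then*
$$\mathbb E\sup_T|\widehat\rho-\rho|\lesssim\sqrt{\frac{v\wedge\log(e/\alpha)}{\alpha S}}.$$

## C Proofs

The letter $C$ denotes a universal constant, and $\Gamma$ is standard Gaussian measure. Besides Hoeffding's inequality and Dudley's entropy bound, we use the following facts.

- **(F1)** Closed symmetric convex sets satisfy $\Gamma(K\cap K')\ge\Gamma(K)\Gamma(K')$ (Royen, 2014).
- **(F2)** The 1-Lipschitz functions on $[-1,1]$ that vanish at $-1$ have supremum-norm $\epsilon$-entropy at most $C/\epsilon$ (van der Vaart & Wellner, 1996, Theorem 2.7.1).
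- **(F3)** For every probability law $Q$ on $\mathbb R$, the nondecreasing functions into $[-1,1]$ are covered by $\exp(C/\epsilon)$ brackets of $L_2(Q)$-size $\epsilon$ (ibid., Theorem 2.7.5).
- **(F4)** For finite families $w_a,x_b\in\mathbb B$, there are random signs $s_a,s'_b$ with $\mathbb Es_as'_b=\langle w_a,x_b\rangle/2$. This is the dual form of Grothendieck's inequality, whose real constant is below 2 (Krivine, 1979).

### C.1 Chaining with varying norms

Call a sequence of maps on a set $\Theta$, indexed by $m\ge0$, *admissible* if its $m$th map takes at most $\exp(C2^m)$ values. A sequence whose $m$th map is a function of the maps up to level $m$ of a fixed number of admissible sequences is admissible. We suppress the argument in $\Theta$.

If $u:\Theta\to\mathbb R^N$ and $(u^m)$ is admissible, then
$$\mathbb E\sup_\Theta\langle\varepsilon,u\rangle\lesssim\sup_\Theta\Big\{\|u\|+\sum_{m\ge0}2^{m/2}\|u-u^m\|\Big\}. \tag{6}$$
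Indeed, put $u^{-1}=0$. Hoeffding's inequality and a union bound show that, outside probability $e^{-y}$,
$$\langle\varepsilon,u^m-u^{m-1}\rangle\le C\sqrt{2^m(1+y)}\,\|u^m-u^{m-1}\|$$
for all $m$ and throughout $\Theta$. Summing over $m$ and integrating over $y$ gives (6).

Let $Z_m\in\mathbb R^d$ have independent centered Gaussian coordinates, the $r$th with variance $\min\{1,r2^{-m}\}$.

**Lemma 1 (Square-summable approximation).** *Let $w:\Theta\to\mathbb B$. Let $(K_m)$ be an admissible sequence of closed symmetric convex sets such that $\mathbb P(Z_m\in K_m)\ge1/2$ at every point of $\Theta$. Then there are admissible sequences $c_m\in\mathbb R^d$ and $\gamma_m>0$ such that, throughout $\Theta$,*
$$w-c_m\in\gamma_mK_m,\qquad\sum_m2^m\gamma_m^2\lesssim1 .$$

*Proof.* The density of $Z_m$ relative to $\Gamma$ is at most $\prod_{r\le2^m}(2^m/r)^{1/2}\le\exp(2^{m-1})$. Hence $\Gamma(K_m)\ge\exp(-C2^m)$. Replace $K_m$ by $\bigcap_{l\le m}K_l$. By (F1), this preserves the measure bound with a larger $C$. It also preserves admissibility, and the sets now decrease.

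For each value of $K_m$, choose a maximal set $\mathcal N\subset2^{m/2}\mathbb B$ whose translates $y+K_m$, $y\in\mathcal N$, are disjoint. Symmetry and Jensen's inequality give $\Gamma(y+K_m)\ge e^{-\|y\|^2/2}\Gamma(K_m)$. Therefore
$$|\mathcal N|\le\exp(C2^m),\qquad 2^{m/2}\mathbb B\subset\mathcal N+2K_m .$$

Start with $c_{-1}=0$, and suppose that $\|w-c_{m-1}\|\le1$. Let $a_m\le1$ be the least positive multiple of $2^{-m}$ such that
$$w-c_{m-1}\in a_m(\mathbb B+2^{-m/2}K_m).$$
For some $y\in\mathcal N$, the closed convex set $c_{m-1}+a_m2^{-m/2}(y+3K_m)$ contains $w$. Let $c_m$ be the Euclidean projection of $c_{m-1}$ onto this set, and put $\gamma_m=6a_m2^{-m/2}$. Then $w-c_m\in\gamma_mK_m$. The pair $(c_m,\gamma_m)$ is determined by $(c_{m-1},K_m,a_m,y)$, so the sequences are admissible.

Write $\delta_m=\|c_m-c_{m-1}\|$. The projection inequality gives
$$\|w-c_m\|^2\le\|w-c_{m-1}\|^2-\delta_m^2 .$$
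This continues the induction and shows that $\sum_m\delta_m^2\le1$. Since $K_{m+8}\subset K_m$,
$$w-c_{m-1}\in\Big(\sum_{l=m}^{m+8}\delta_l\Big)\mathbb B+\tfrac38a_{m+8}2^{-m/2}K_m .$$
Minimality of $a_m$ now yields $a_m\le2^{-m}+\sum_{l=m}^{m+8}\delta_l+\frac38a_{m+8}$. Thus every partial norm $V=(\sum_{m\le m_0}a_m^2)^{1/2}$ satisfies $V\le2+9+\frac38(V+\sqrt8)$. It follows that $\sum_m2^m\gamma_m^2=36\sum_ma_m^2\lesssim1$. □

### C.2 Tail contraction

*Proof of Theorem 3.* Assume $A>0$. Functions, products and inequalities of vectors in $\mathbb R^N$ are taken coordinatewise. Let $\mathbf X$ have rows $x_i$, and put $z=\mathbf Xw$ and $u=\sum_j\omega_jf_j(z)$. For $b_j\ge0$,
$$\Big\|\sum_jb_j\mathbf 1_{I_j}\Big\|^2\le2N\sum_{j,l}b_jb_l2^{-\max(j,l)}\le12N\sum_j2^{-j}b_j^2, \tag{7}$$
because $\sum_{k\in\mathbb Z}2^{-|k|/2}<6$. Since $|f_j(z)|\le2\cdot\mathbf 1_{I_j}$, this gives $\|u\|\lesssim A\sqrt N$. Cauchy–Schwarz also gives $\sum_j2^{-j}\omega_j\le\sqrt2A$.

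**Step 1: approximating the layers.** By (F2), choose admissible 1-Lipschitz functions $f^m$ with $\|f-f^m\|_\infty\le2^{-m}$. Apply (F3) to $j\mapsto t_j$, with $\epsilon=2^{-m}$ and with $Q$ proportional to the measure that, for each $j\le J$, adds mass $2^{-j}\omega_j^2$ at both $j$ and $j+1$. Let $t^m$ be the pointwise supremum of the nondecreasing $[-1,1]$-valued sequences in a bracket containing $t$. Then $t^m\ge t$, each $t^m$ is nondecreasing, and $(t^m)$ is admissible.

Let $f^m_j$ be the layers of $(f^m,t^m)$, and put $\eta_{m,j}=\|f_j-f_j^m\|_\infty$. These layers are 1-Lipschitz, and $f_j^m(z)$ vanishes off $I_j$. Also
$$\eta_{m,j}\le2^{1-m}+2|t_j^m-t_j|+|t^m_{j+1}-t_{j+1}|.$$
Consequently,
$$|f_j(z)-f_j^m(z)|\le\eta_{m,j}\mathbf 1_{I_j},\qquad\sum_j2^{-j}\omega_j^2\eta_{m,j}^2\lesssim4^{-m}A^2. \tag{8}$$

**Step 2: spectral truncation.** Rotate coordinates so that $\mathbf X^\top\mathbf X$ is diagonal, with entries $\mu_1\ge\mu_2\ge\cdots$, and set $\mu_r=0$ for $r>d$. Then $\sum_l2^l\mu_{2^l}\le2\sum_r\mu_r\le2N$.

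Let $\mathbf X_{m,j}$ be $\mathbf X$ with the columns $r>2^{m+4j}$ set to zero. Let $\sigma_{m,j}\in[0,1]^N$ list the standard deviations of the coordinates of $\mathbf X_{m,j}Z_m$. For each $r$, the sum of $\min\{1,r2^{-m}\}$ over $m\ge\log_2r-4j$ is at most $4j+2$. Hence
$$\sum_m\sigma_{m,j}^2\le4j+2. \tag{9}$$

To control the discarded columns, define
$$\beta_m^2=\sum_{r>2^m}w_r^2(2^m/r)^{1/2},\qquad\tau_{m,j}^2=\sum_{l\ge m+4j}2^{(m+l+1)/2}\mu_{2^l}.$$
For $2^l<r\le2^{l+1}$, we have $\mu_r(2^mr)^{1/2}\le2^{(m+l+1)/2}\mu_{2^l}$. This gives the first bound below, and summing geometric series in $m$ gives the other two:
$$\|(\mathbf X-\mathbf X_{m,j})w\|\le2^{-m/2}\beta_m\tau_{m,j},\qquad\sum_m\beta_m^2\le4,\qquad\sum_m\tau_{m,j}^2\lesssim4^{-j}N. \tag{10}$$

**Step 3: locating the tail.** Put $\kappa_j=3\sqrt{j+1}$, and define
$$\Phi_m(y)=\sum_j4^j\big\|(|\mathbf X_{m,j}y|-\kappa_j)_+\big\|^2,\qquad s_m^2=\mathbb E\Phi_m(Z_m).$$
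For a standard normal $Z$, $\kappa\ge0$ and $0\le\sigma\le1$, we have $\mathbb E(\sigma|Z|-\kappa)_+^2\le\sigma^2e^{-\kappa^2/2}$. Thus (9) gives
$$\sum_ms_m^2\le N\sum_j4^j(4j+2)e^{-9(j+1)/2}\le N.$$

Each $\Phi_m$ is even and convex. By Markov's inequality, Lemma 1 applies to $K_m=\{\Phi_m\le2s_m^2\}$ and supplies $(c_m,\gamma_m)$. Round $\beta_m\in[0,1]$ up to a multiple of $2^{-m}$, and add $2^{-m/2}$ times the result to $\gamma_m$. All conclusions of the lemma persist, and now $\gamma_m\ge2^{-m/2}\beta_m$.

Define the error vectors
$$\zeta_{m,j}=\big(|\mathbf X_{m,j}(w-c_m)|-\kappa_j\gamma_m\big)_++|(\mathbf X-\mathbf X_{m,j})w|.$$
The inclusion $w-c_m\in\gamma_mK_m$ and (10) give $\|\zeta_{m,j}\|\le\gamma_m(\sqrt2\,2^{-j}s_m+\tau_{m,j})$. Therefore
$$|z-\mathbf X_{m,j}c_m|\le\kappa_j\gamma_m+\zeta_{m,j},\qquad\sum_m\frac{\|\zeta_{m,j}\|^2}{\gamma_m^2}\lesssim4^{-j}N. \tag{11}$$

Let
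$$D_{m,j}=\big\{i:|f_j^m((\mathbf X_{m,j}c_m)_i)|>2\kappa_j\gamma_m\big\}.$$
The whole family $(D_{m,j})_j$ is determined by $(f^m,t^m,c_m,\gamma_m)$, so it is admissible. On $D_{m,j}\setminus I_j$ we have $f_j^m(z)=0$, and (11) forces $\zeta_{m,j}>\gamma_m$. Hence
$$\mathbf 1_{D_{m,j}}\sigma_{m,j}\le\mathbf 1_{I_j}\sigma_{m,j}+\zeta_{m,j}/\gamma_m. \tag{12}$$

Off $D_{m,j}$, (8) and (11) give $|f_j(z)|\le3\kappa_j\gamma_m+\zeta_{m,j}+\eta_{m,j}\mathbf 1_{I_j}$. Put
$$h_{m,j}=|f_j(z)|\,\mathbf 1\{|f_j(z)|\le6\kappa_j\gamma_m\}.$$
Considering the two values of this indicator separately, we obtain
$$|f_j(z)|\le h_{m,j}+2\zeta_{m,j}+2\eta_{m,j}\mathbf 1_{I_j}\qquad\text{off }D_{m,j}. \tag{13}$$

**Step 4: measuring the tail.** Define the seminorms and numbers
$$\|y\|_{(m)}=\Big\|\sum_j\omega_j\mathbf 1_{D_{m,j}}|\mathbf X_{m,j}y|\Big\|,\qquad\nu_m=\Big\|\sum_j\omega_j\mathbf 1_{D_{m,j}}\sigma_{m,j}\Big\|.$$
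Minkowski's inequality in each coordinate gives $\mathbb E\|Z_m\|_{(m)}^2\le\nu_m^2$. Apply Lemma 1 to the admissible sets $\{y:\|y\|_{(m)}\le\sqrt2\nu_m\}$. It supplies $(c'_m,\gamma'_m)$ with $\|w-c'_m\|_{(m)}\le\sqrt2\gamma'_m\nu_m$.

By (12), (9), (11) and Minkowski's inequality,
$$\Big(\sum_m\nu_m^2\Big)^{1/2}\le\Big\|\sum_j\omega_j\sqrt{4j+2}\,\mathbf 1_{I_j}\Big\|+C\sqrt N\sum_j2^{-j}\omega_j\lesssim A\sqrt N,$$
where the last step uses (7). Cauchy–Schwarz then gives
$$\sum_m2^{m/2}\|w-c'_m\|_{(m)}\lesssim A\sqrt N. \tag{14}$$

**Step 5: summing the chain.** Define the admissible sequence
$$u^m=\sum_j\omega_j\mathbf 1_{D_{m,j}}f_j^m(\mathbf X_{m,j}c'_m).$$
On $D_{m,j}$, the error in layer $j$ is at most $\eta_{m,j}\mathbf 1_{I_j}+\zeta_{m,j}+|\mathbf X_{m,j}(w-c'_m)|$. Off $D_{m,j}$, it is bounded by (13). Thus
$$\|u-u^m\|\le2\Big\|\sum_j\omega_j\eta_{m,j}\mathbf 1_{I_j}\Big\|+2\sum_j\omega_j\|\zeta_{m,j}\|+\Big\|\sum_j\omega_jh_{m,j}\Big\|+\|w-c'_m\|_{(m)}.$$
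Multiply by $2^{m/2}$ and sum over $m$. The first term contributes $O(A\sqrt N)$ by (7) and (8). So does the second, by (11) and Cauchy–Schwarz, and so does the fourth, by (14).

For the third term, let $\bar\gamma_m=\sup_{l\ge m}2^{(l-m)/4}\gamma_l$. Then $\bar\gamma_m\ge\gamma_m$, $\bar\gamma_m\ge2^{1/4}\bar\gamma_{m+1}$, and
$$\sum_m2^m\bar\gamma_m^2\le\sum_l2^l\gamma_l^2\sum_{m\le l}2^{-(l-m)/2}\lesssim1.$$
In each coordinate, the nonzero ratios $h_{m,j}/\bar\gamma_m$ are at most $6\kappa_j$, and successive ones grow by a factor of at least $2^{1/4}$. Hence $\sum_mh_{m,j}^2/\bar\gamma_m^2\lesssim\kappa_j^2\mathbf 1_{I_j}$. Cauchy–Schwarz, Minkowski's inequality and (7) give
$$\sum_m2^{m/2}\Big\|\sum_j\omega_jh_{m,j}\Big\|\lesssim\Bigg(\sum_m\Big\|\sum_j\omega_j\frac{h_{m,j}}{\bar\gamma_m}\Big\|^2\Bigg)^{1/2}\lesssim\Big\|\sum_j\omega_j\kappa_j\mathbf 1_{I_j}\Big\|\lesssim A\sqrt N.$$
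Now (6) proves (5). □

### C.3 Uniform concentration of the reward

*Proof of Proposition 2.* First suppose that $\psi$ is linear on $[0,2^{-J}]$. Put $\omega(u)=\psi(u)/u$ and $\omega_j=\omega(2^{-j})$, with $\omega(0)=\omega_J$. The function $\omega$ is nonincreasing, and $\omega_{j+1}\le2\omega_j$. For $a\ge b$ we have $\psi(b)\ge b\,\omega(a)$. It follows that
$$|\psi(a)-\psi(b)|\le\omega(c)|a-b|\qquad\text{whenever }0\le c\le\max(a,b). \tag{15}$$

For fixed $w$, let $G$ and $\widehat G$ be the true and empirical survival functions of $\langle w,x\rangle$. Use (15) with $c=G(t)$, together with $\mathbb E|\widehat G(t)-G(t)|\le\sqrt{G(t)/S}$. This gives
$$|\mathbb E\widehat\rho(w)-\rho(w)|\lesssim S^{-1/2}\max_{j\le J}2^{-j/2}\omega_j. \tag{16}$$

Let $\widehat\rho'$ and $\widehat G'$ come from an independent sample $x'_1,\dots,x'_S$. Jensen's inequality gives
$$\mathbb E\sup_w|\widehat\rho-\mathbb E\widehat\rho|\le\mathbb E\sup_w|\widehat\rho-\widehat\rho'|.$$
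Put $\bar G=(\widehat G+\widehat G')/2$ and $t_{J+1}=1$. For $0\le j\le J$, let $t_j=\min\{t\in[-1,1]:\bar G(t)\le2^{-j}\}$. Then $t_0=-1$, and $\omega(\bar G)\le2\omega_j$ on $[t_j,t_{j+1})$. Choose $f$ with $f(-1)=0$ and $f'=\operatorname{sign}(\widehat G-\widehat G')$. By (15),
$$|\widehat\rho(w)-\widehat\rho'(w)|\le2\sum_j\omega_j\int_{t_j}^{t_{j+1}}|\widehat G-\widehat G'|=\frac2S\sum_{s=1}^S\sum_j\omega_j\big\{f_j(\langle w,x_s\rangle)-f_j(\langle w,x'_s\rangle)\big\}.$$

At most $2^{1-j}S$ points of the pooled sample have projection above $t_j$. This constraint is unchanged when $x_s$ and $x'_s$ are swapped. Swap each pair independently with probability $1/2$, which preserves the joint law. Conditionally on the unswapped pairs, the expected supremum is at most $2/S$ times the sum of two quantities of the form (5), each with $N=S$. Theorem 3 and (16) therefore give
$$\mathbb E\sup_{\mathbb B}|\widehat\rho-\rho|\lesssim A/\sqrt S. \tag{17}$$

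For $w\in T$, we can instead bound each layer separately. The vectors $(f_j(\langle w,x_s\rangle))_s$ have at most $k=2^{1-j}S$ nonzero entries. Their Euclidean distances are thus at most $\sqrt{2k}$ times their supremum distances. By (F2), their supremum-norm entropy is $O(v\log(e/\epsilon)+1/\epsilon)$. Dudley's bound gives Rademacher width $O(\sqrt{kv})$. With (16), we obtain
$$\mathbb E\sup_T|\widehat\rho-\rho|\lesssim\sqrt{v/S}\,\sum_{j\le J}2^{-j/2}\omega_j. \tag{18}$$

For (b), take $J=\lceil\log_2(1/\alpha)\rceil$ and use $\omega_j\le2^j$ in (17) and (18).

For (a), take $J=J_S$. Since $S<4(J+1)2^J$,
$$\psi(2^{-J_S})\le2\Lambda_S(\psi). \tag{19}$$
Replacing $\psi$ by its chord on $[0,2^{-J}]$ therefore changes $\rho$ and $\widehat\rho$ by at most $4\Lambda_S(\psi)$. For the modified distortion, $A/\sqrt S=\Lambda_S(\psi)$, and (17) applies. □

**Lemma 2 (Norm of the bootstrap weights).** *With $C_0=8e^5$, we have $\mathbb P(\sqrt n\|B\|>C_0)\le3e^{-4\sqrt n}$.*

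*Proof.* Write $B_i=E_i/\sum_lE_l$, with $E_i$ iid standard exponential. Put $Y_i=\min\{E_i^2,25n\}$ and $\theta=1/(10\sqrt n)$. Since $\theta Y_i\le E_i/2$,
$$\mathbb Ee^{\theta Y_i}\le1+\theta\,\mathbb E[E_i^2e^{E_i/2}]=1+16\theta.$$
Thus $\mathbb P(\sum_iY_i>56n)\le e^{-4\sqrt n}$. In addition,
$$\mathbb P(\max_iE_i>5\sqrt n)\le ne^{-5\sqrt n}\le e^{-4\sqrt n},\qquad\mathbb P\Big(\sum_iE_i\le e^{-5}n\Big)\le\frac{(e^{-5}n)^n}{n!}\le e^{-4n}.$$
Outside these three events, $\sqrt n\|B\|\le\sqrt{56}\,e^5$. □

*Proof of the upper bounds in Theorems 1 and 2.* By Assumption 1, the event in Lemma 2 has probability at most $S^{-2}$. Set the welfare of every policy to zero on that event. The bank changes with probability at most $1/S$, which costs at most $2M/S$ in expectation. Since $|\psi(a)-\psi(b)|\le\psi(|a-b|)$, the reward (1) changes by at most $2M\psi(1/S)$. Both costs are $O(M\Lambda_S)$, by (19) and $\Lambda_S\ge S^{-1/2}$. For $\psi_{\alpha,\lambda}$, they are also at most a constant times the right side of (3).

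The modified welfare equals $-C_0M\langle\pi/\sqrt n,x\rangle$ for a random vector $x\in\mathbb B$. Proposition 2(a) gives the upper bound in Theorem 2. For Theorem 1, the reward is linear in $\psi$. Apply Proposition 2(b) to $T=\Pi/\sqrt n$ at levels $1$ and $\alpha$, and note that the CVaR error never exceeds $2M$. □

### C.4 Lower bounds

**Lemma 3 (Embedding into policy learning).** *Fix finite families of candidates $w_a\in\mathbb B$, states $x_b\in\mathbb B$, and laws on the states. Suppose that every rule choosing a candidate from $S$ iid states has expected excess risk (2) at least $\Delta$ under one of these laws. If there are at most $2^v$ candidates, then $\mathcal M_S(\psi,v)\ge M\Delta/4$, using deterministic policies.*

*Proof.* Take the signs in (F4) and multiply all of them by one independent fair sign. This preserves their products and makes $\mathbb Es'_b=0$. Assign sign patterns to $n$ units so that their frequencies converge to this law as $n\to\infty$. On each unit, set $\pi_a=(1+s_a)/2$, and let the score in state $b$ be $-Ms'_b$.

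Given state $b$, the mean of $W(\pi_a)$ tends to $-M\langle w_a,x_b\rangle/4$, and its variance is at most $M^2/(n+1)$. Continuity of $\psi$ and dominated convergence in (1) give $R(\pi_a)\to-M\rho(w_a)/4$. The convergence is uniform over the finitely many candidates and laws.

A bank can be simulated from the states and independent weights. Every policy procedure therefore induces a rule for choosing a candidate. Let $n\to\infty$. □

**Lemma 4 (Finding a depleted state).** *Let $Q_0$ be a law on a finite set that gives mass $p$ to each of $H\ge2$ states and mass at least $1/2$ to a null state. Let $Q_h$ move mass $\epsilon p$ from state $h$ to the null state, where $0<\epsilon\le1$. If $16S\epsilon^2p\le\log H$ and $h$ is uniform, then every guess of $h$ from $S$ draws of $Q_h$ errs with probability at least $1/8$.*

*Proof.* We have $\chi^2(Q_h\|Q_0)\le\epsilon^2p+2\epsilon^2p^2\le2\epsilon^2p$. The likelihood ratio $L_h$ of the $S$ draws thus satisfies $\mathbb E_0(L_h-1)^2\le H^{1/8}-1\le H/8$. The success probability is at most
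$$\frac1H+\frac1H\,\mathbb E_0\max_h|L_h-1|\le\frac12+\frac1{\sqrt8}<\frac78.\qquad\square$$

*Proof of the lower bound in Theorem 1.* Take $H$ orthonormal vectors as both candidates and states, and let $0$ be the null state. A candidate whose state has mass $p'$ has risk $\psi(p')$. Suppose that $2\le H\le2^v$ and $Hp\le1/2$. Lemmas 3 and 4 give
$$\mathcal M_S(\psi,v)\ge\frac M{32}\big[\psi(p)-\psi((1-\epsilon)p)\big],\qquad\epsilon=\min\Bigg\{1,\frac14\sqrt{\frac{\log H}{pS}}\Bigg\}.$$

If $\alpha\le1/4$, choose $p=\alpha$ and $H=\lfloor2^v\wedge(2\alpha)^{-1}\rfloor$. The bracket is at least $\lambda\epsilon$, and $\log H\gtrsim v\wedge\log(e/\alpha)$. This gives the second term in (3). When $\lambda\ge1/2$, that term also dominates the first up to a constant.

If $\alpha>1/4$ or $\lambda<1/2$, choose $H=2$ and $p=1/4$. The slope of $\psi_{\alpha,\lambda}$ on $[0,1/4]$ is at least $1/2$, so the bracket is $\gtrsim S^{-1/2}$. For $\alpha>1/4$, the second term in (3) is itself $O(S^{-1/2})$. These cases exhaust all parameters, and $\mathcal M_S\le2\,\mathcal U_S$ completes the proof. □

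*Proof of the lower bound in Theorem 2.* Let $J=J_S$. For $0\le j\le J$, put
$$k_j=\Big\lceil\frac S{(j+1)2^j}\Big\rceil,\qquad H_j=\lceil2^{(j+1)/2}\rceil,\qquad p_j=\frac{j+1}{48S}.$$
Then
$$\frac{2^{-j}}{48}\le k_jp_j\le\frac{2^{-j}}{24},\qquad\sum_jk_jH_jp_j\le\frac12,\qquad16Sp_j\le\log H_j.$$

At level $j$, create $k_j$ groups of $H_j$ states. All these states are mutually orthonormal. Independently in each group, choose one hidden state uniformly and give it mass zero. Give every other level-$j$ state mass $p_j$, and put the remaining mass at $0$.

Fix $y_j\ge0$ with $\sum_jk_jy_j^2=1$. A candidate selects one state from each group and sums them, with coefficient $y_j$ at level $j$. Every candidate is a unit vector with nonnegative risk. The candidate that selects all the hidden states has risk zero.

Consider any rule, and let $\widehat w$ be its output. For a given group, condition on the hidden states of the other groups and apply Lemma 4 with $\epsilon=1$. The rule selects a wrong state in that group with probability at least $1/8$.

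For $t\ge0$, let $V_t$ be the mass of $\{x:\langle\widehat w,x\rangle>t\}$, and put $U_t=\sum_{j:y_j>t}k_jp_j$. Then $V_t\le U_t$ and $\mathbb EV_t\ge U_t/8$. Since $\psi$ lies above its chord on $[0,U_t]$, we have $\mathbb E\psi(V_t)\ge\psi(U_t)/8$.

Set $\Delta_j=\psi(2^{-j})-\psi(2^{-j-1})$ for $j<J$, and $\Delta_J=\psi(2^{-J})$. If $l$ is the least index with $y_l>t$, then
$$\psi(U_t)\ge\frac{\psi(2^{-l})}{48}\ge\frac1{48}\sum_{j:y_j>t}\Delta_j.$$
Integrate over $t$ and choose $y_j$ proportional to $\Delta_j/k_j$. With $b_j^2=(j+1)2^j$, this gives
$$\mathbb E\rho(\widehat w)\ge\frac1{384}\Big(\sum_j\frac{\Delta_j^2}{k_j}\Big)^{1/2}\gtrsim\Big(\frac1S\sum_jb_j^2\Delta_j^2\Big)^{1/2}.$$
Finally, $b_j\psi(2^{-j})\le\sum_{l\ge j}2^{-(l-j)/2}b_l\Delta_l$. Young's convolution inequality yields
$$\sum_jb_j^2\psi(2^{-j})^2\lesssim\sum_jb_j^2\Delta_j^2. \tag{20}$$
Thus $\mathbb E\rho(\widehat w)\gtrsim\Lambda_S(\psi)$, and Lemma 3 proves the lower bound. □

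*Proof of (4).* The limit equals $\sum_{j\ge0}b_j^2\psi(2^{-j})^2$. On $(2^{-j-1},2^{-j})$, we have $\log(e/u)\asymp j+1$ and $\psi'(u)\le2^{j+1}\psi(2^{-j})$. Hence the integral is at most a constant times this sum.

Conversely, define $\Delta_j=\psi(2^{-j})-\psi(2^{-j-1})$ for all $j\ge0$. Since $\psi(0+)=0$, inequality (20) holds for the infinite sums. Cauchy–Schwarz gives $\Delta_j^2\le2^{-j-1}\int_{2^{-j-1}}^{2^{-j}}\psi'(u)^2\,du$. Multiplying by $b_j^2$ and summing proves the reverse comparison. □
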